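\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sv}{\mathcal{S}}
\def\eps{\epsilon}
\def\t{\top}

\begin{document}

\title{Nonparametric transfer regression for two covariates\\ that are never observed together}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer methods for completely missing covariates rely on a source study in which every variable is measured. Often the source has a genetic score but no exposure, and the target has the exposure but no score. We show that the whole regression surface, interactions included, can still be recovered, together with the joint distribution of the two covariates. The main conditions are sub-population shift, an additive independent error, and a smooth surface that increases in both of these scalar covariates. The covariate density is bounded above and below on a cube and is otherwise arbitrary. Identification holds whenever the error law is known, and under a generic condition when it is entirely unknown. For monotone surfaces and a known error law, we determine all recording patterns that give identification. Suppose next that the error is ordinary smooth of order $a$, with a law that is known or estimated at the parametric rate. For an $\alpha$-smooth surface, $\alpha>1$, and $q$ shared covariates, a doubly robust estimator converges at the rate $n^{-\alpha/(2\alpha+2a+q+1)}$. This rate is minimax for Laplace errors and for gamma errors of shape above $1/2$. When $\alpha>a+(q+1)/2$, the target least-squares coefficients are estimated at the rate $n^{-1/2}$, with no complete record and no linear model.
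\end{abstract}

\section{Introduction}
Biobanks and health surveys are seldom built around the same variables. \citet{zhao2026} studied a target population in which a covariate is missing for everyone. They introduced the sub-population shift assumption and used it to construct doubly robust estimators of linear regression coefficients, and \citet{zhaodeng2026} treated generalised linear models. Both papers require a source study that measures the outcome and all of the covariates on the same subjects.

As \citet{zhao2026} point out, however, the mismatch between studies runs in both directions. A survey may record body mass index and energy intake but no polygenic score, while a genetic cohort records body mass index and the score but not intake. The score and the exposure are then never seen together. Each may confound the other to an unknown degree. Their interaction, which that paper names as a goal for future work, appears to be out of reach.

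This is the classical problem of statistical matching \citep{kadane1978,rubin1986,dorazio2006}. The association between the two covariates is not identified without restrictions, and the usual responses are to report bounds or to assume conditional independence given the shared variables \citep{ridder2007}. Conditional independence is hard to defend when one shared variable is an outcome that both covariates affect. The minimax rates of \citet{risebrow2026} for blockwise missing covariates depend on how often each pair of blocks is recorded jointly, a number that is zero here.

Two other lines of work are closer to ours. \citet{guo2024} use residual moments to learn the effect of an unrecorded covariate. With mutually independent covariates, they obtain exact identification for surfaces that are affine in that covariate. Unlinked monotone regression recovers a function of one covariate from separate samples of the covariate and the outcome, by deconvolution followed by quantile matching \citep{carpentier2016,rigollet2019,balabdaoui2021}. We borrow this two-step idea, but match the two covariates to each other along the level curves of the surface. We know of no earlier identification result or convergence rate for a nonparametric, non-additive surface in dependent covariates that are never recorded together.

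Our contributions are as follows. Throughout, the error is additive and independent, the surface is smooth and increasing in the two unshared covariates, and the covariate density is bounded above and below on a cube.
\begin{enumerate}
\item We prove that the two incomplete studies determine the full target distribution. The error law may be arbitrary and unknown if a generic condition holds, and that condition cannot be removed. For surfaces that increase in every covariate and a known error law, we show that a collection of studies with no complete record gives identification exactly when it contains our design.
\item We construct a loss that is equivalent to squared error and can be minimised without joint observations. It leads to a doubly robust estimator of the surface. For ordinary smooth errors whose law is known or accurately estimated, we derive its rate, and we give a matching lower bound for Laplace and gamma errors. The covariate density needs no smoothness.
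\item For the same errors and above an explicit smoothness level, we estimate every smooth moment of the unobserved joint distribution at the rate $n^{-1/2}$. This covers the coefficient vector of \citet{zhao2026} and the coefficient of a gene-environment product term.
\end{enumerate}

Section~\ref{sec:method} develops the loss and the estimator. Section~\ref{sec:theory} states the theoretical results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses limitations. The Appendix contains the proofs.

\section{Methodology}\label{sec:method}
\subsection{Problem statement}
Let $U=(X,Z,W)\in[0,1]^{q+2}$, where $X$ and $Z$ are scalars and $W$ collects $q\ge0$ shared covariates. Subscripts $0$ and $1$ refer to the target and the source. We have $N$ independent target observations of $(Y,Z,W)$ and, independently, $n$ independent source observations of $(Y,X,W)$. With $V=(Y,W)$, the \textbf{sub-population shift assumption} for this design is
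\begin{equation}\label{eq:shift}
p_0(x\mid y,w)=p_1(x\mid y,w).
\end{equation}
The law of $V$ may differ between the populations, with density ratio $r=p_0(y,w)/p_1(y,w)$. The data therefore identify the target laws of $(Y,X,W)$ and of $(Y,Z,W)$.

In the target population we assume
\begin{equation}\label{eq:model}
Y=T+\eps,\qquad T=F(X,Z,W),\qquad \eps\text{ independent of }U.
\end{equation}
We call $T$ the signal and write $\varphi$ for the characteristic function of $\eps$. Fix $\alpha>1$. Let $\F(L)$ be the set of functions $G$ on the cube with $\alpha$-H\"older norm at most $L$ and $\partial_xG,\partial_zG\ge1/L$. For integer $\alpha$, the H\"older condition means that the derivatives of order $\alpha-1$ are Lipschitz. A decreasing effect is handled by reversing the covariate. The norm $\|\cdot\|$ is that of $L^2([0,1]^{q+2})$.

Our aims are to estimate $F$ and the moments $\theta_\psi=\E_0\,\psi(T,X,Z,W)$, for infinitely differentiable $\psi:\R^{q+3}\to\R$.

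\subsection{A separable loss}
Given $T=s$ and $W=w$, the pair $(X,Z)$ lies on a decreasing curve. A distribution on such a curve is determined by its two marginals, because high quantiles of $X$ must be paired with low quantiles of $Z$. Estimating these conditional quantiles directly would call for a smooth covariate density. We avoid this by expressing the pairing through a loss.

We first extend candidate surfaces beyond the cube. Fix an integer $k>\alpha$ and a sufficiently large constant $L'\ge L$. Let $\mathcal E$ be a linear extension operator from the cube to $\R^{q+2}$ that is bounded in $L^2$, in the H\"older norm and in $C^j$ for $0\le j\le k$. Higher-order reflection in each coordinate gives such an operator \citep{hestenes1941}. Since $\alpha>1$, there is $\delta>0$ such that $\partial_x\mathcal EG,\partial_z\mathcal EG\ge1/(2L')$ on $[-\delta,1+\delta]^{q+2}$ for all $G\in\F(L')$. Choose a smooth $\Pi:\R\to(-\delta,1+\delta)$ with $0<\Pi'\le1$ and $\Pi(x)=x$ on $[0,1]$. Applying $\Pi$ to $w$ coordinatewise, put
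\[
\bar G(x,z,w)=\mathcal EG\{\Pi(x),\Pi(z),\Pi(w)\}+x-\Pi(x)+z-\Pi(z).
\]
Then $\bar G=G$ on the cube, and $\partial_x\bar G$ and $\partial_z\bar G$ lie between two positive constants everywhere. The equation $\bar G(x,z,w)=s$ can thus be solved as $z=\zeta_G(s,x,w)$ or as $x=\xi_G(s,z,w)$. Writing $\psi_x=\partial_x\psi$, define
\begin{align*}
f^\psi_G(s,x,w)&=\int_0^x\psi_x\{s,v,\zeta_G(s,v,w),w\}\,dv,\\
g^\psi_G(s,z,w)&=\psi(s,\xi,z,w)-f^\psi_G(s,\xi,w),\qquad \xi=\xi_G(s,z,w),\\
J^\psi(G)&=\E_0f^\psi_G(T,X,W)+\E_0g^\psi_G(T,Z,W).
\end{align*}
Neither term of $J^\psi$ contains both $X$ and $Z$. We write $J$ for $J^\psi$ when $\psi=xz$.

\begin{proposition}\label{prop:loss}
Suppose that $F\in\F(L)$ and that the target density of $U$ lies in $[1/L,L]$. There are positive constants $c,C,C_\psi$ such that, for all $G\in\F(L')$,
\[
c\|G-F\|^2\le\E_0(XZ)-J(G)\le C\|G-F\|^2,\qquad |\theta_\psi-J^\psi(G)|\le C_\psi\|G-F\|^2.
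\]
\end{proposition}

The unobserved moment $\E_0(XZ)$ does not depend on $G$, so maximising $J$ does the work of least squares. The second bound says that $J^\psi$ is insensitive to first-order errors in the surface.

\subsection{The proposed doubly robust method}
Two obstacles remain: $X$ is missing in the target, and $T$ is never observed. For $\tau=(\tau_1,\ldots,\tau_{q+1})\in\R^{q+1}$ and $v\in[0,1]$, let
\[
A_X(\tau,v)=\E_0\{e^{i\tau^\t V}I(X\ge v)\},\qquad A_Z(\tau,v)=\E_0\{e^{i\tau^\t V}I(Z\ge v)\}.
\]
We estimate $A_Z$ by its target sample mean $\widehat A_Z$. Let $\widehat\omega$ estimate $r$, and let $\widehat m(v\mid V)$ estimate $m(v\mid V)=\Pr(X\ge v\mid V)$. Following the augmentation principle of \citet{robins1994} and \citet{zhao2026}, set
\[
\widehat A_X(\tau,v)=\frac1N\sum_{\rm target}e^{i\tau^\t V_j}\widehat m(v\mid V_j)+\frac1n\sum_{\rm source}\widehat\omega(V_j)e^{i\tau^\t V_j}\{I(X_j\ge v)-\widehat m(v\mid V_j)\}.
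\]

Dividing $A_X$ or $A_Z$ by $\varphi(\tau_1)$ replaces $Y$ by $T$. To use this, fix a smooth compactly supported $\kappa(s,w)$ that equals one on $[-L,L]\times[0,1]^q$. Let $\Lambda$ be Lebesgue measure on $(0,1]$ plus a unit mass at $0$. For a function $u(s,v,w)$, define
\[
u^\sharp(\tau,v)=\frac1{(2\pi)^{q+1}}\int e^{-i\tau^\t(s,w)}\kappa(s,w)\,\partial_vu(s,v,w)\,ds\,dw\qquad(v>0),
\]
and define $u^\sharp(\tau,0)$ in the same way with $u(s,0,w)$ in place of $\partial_vu$. If $u$ and $\partial_vu$ are continuous and $u^\sharp$ is integrable, Fourier inversion gives
\begin{equation}\label{eq:inversion}
\E_0u(T,X,W)=\iint u^\sharp(\tau,v)\frac{A_X(\tau,v)}{\varphi(\tau_1)}\,d\Lambda\,d\tau,
\end{equation}
and likewise for $Z$. Given an estimate $\widehat\varphi$, we therefore put
\[
\widehat J^\psi(G)=\operatorname{Re}\iint\frac{(f^\psi_G)^\sharp\widehat A_X+(g^\psi_G)^\sharp\widehat A_Z}{\widehat\varphi(\tau_1)}\,d\Lambda\,d\tau.
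\]
For a bandwidth $h\le1$, let $\Sv_h$ consist of those $G\in\F(L')\cap C^k$ whose derivatives of order $j$ are bounded by $L'h^{-(j-\alpha)_+}$ for $j\le k$. The estimator $\widehat F$ is any measurable choice from $\Sv_h$ that maximises $\widehat J$ to within $h^{2\alpha}$. We estimate $\theta_\psi$ by $\widehat\theta_\psi=\widehat J^\psi(\widehat F)$.

\subsection{Estimation of nuisance models}
We fit $\widehat\omega$ and $\widehat m$ on a separate part of the data, by any method. The nuisance estimates affect our bounds only through
\begin{gather*}
\nu=\frac1n+\frac1N+\E\Delta^2+\sup_t\E|\widehat\varphi(t)-\varphi(t)|^2,\\
\Delta=\E_1\Big\{|\widehat\omega(V)-r(V)|\sup_v|\widehat m(v\mid V)-m(v\mid V)|\Big\}.
\end{gather*}
Here $\E_1$ integrates over $V$ with the fitted functions held fixed. Because $\Delta$ is a product, $\E\Delta^2=O(1/n)$ as soon as one of the two estimators has mean squared error $O(1/n)$. The other may be any bounded misspecified fit.

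The last term of $\nu$ is zero when the error law is known. Section~\ref{sec:examples} gives two cases in which the law is unknown and this term is of parametric order.

When nothing is known about the error, we use a second estimator $\check F$. It is the surface in a model of the form \eqref{eq:model} that minimises, to within $1/n$,
\begin{equation}\label{eq:md}
\iint\big(|\widehat A_X-A_X'|^2+|\widehat A_Z-A_Z'|^2\big)e^{-|\tau|^2}\,d\Lambda\,d\tau.
\end{equation}
The primes denote quantities under the candidate model. The search ranges over surfaces in $\F(L)$, covariate densities with values in $[1/L,L]$, and all error laws.

\subsection{Comparison with existing methods}
Table~\ref{tab:comparison} places the method beside its two nearest relatives. For fixed $(s,w)$, the criterion $J$ is the semi-dual objective of an optimal transport problem between $X$ and $Z$. The first bound in Proposition~\ref{prop:loss} is a conditional form of the stability inequality that \citet{hutter2021} used to estimate transport maps. In our problem the conditioning variable is latent, the supports are unknown, and the family of maps encodes a regression surface.

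\begin{table}[ht]
\caption{Three regression problems with incomplete records.}\label{tab:comparison}
\centering\small
\begin{tabular}{llll}
\toprule
&\citet{zhao2026}&Unlinked regression&This paper\\
\midrule
First sample&$(Y,X,Z,W)$&$X$&$(Y,X,W)$\\
Second sample&$(Y,Z,W)$&$Y$&$(Y,Z,W)$\\
Surface&Linear working model&Increasing $F(x)$&$F(x,z,w)$ increasing in $x,z$\\
Error&Unrestricted&Independent&Independent\\
Error law&Not needed&Supplied&Generically identified\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical properties}\label{sec:theory}
Write $n_*=\min(n,N)$. Constants may depend on $\alpha,a,q,k,L$ and $\psi$. We use three assumptions, of which only the first is needed throughout.

\begin{assumption}[Regularity conditions]\label{as:reg}
Eqs~\eqref{eq:shift} and \eqref{eq:model} hold with $F\in\F(L)$. The target density of $U$ lies in $[1/L,L]$ on the cube. The density ratio $r$ exists and is at most $L$. The estimates $\widehat\omega\in[0,L]$ and $\widehat m\in[0,1]$ are independent of the $n+N$ observations.
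\end{assumption}

\begin{assumption}[No common factor]\label{as:coprime}
There is no $t\in\mathbb C$ for which $\E_0(e^{tT}\mid X,W)$ and $\E_0(e^{tT}\mid Z,W)$ both vanish almost surely.
\end{assumption}

\begin{assumption}[Ordinary smooth error]\label{as:smooth}
For some $a\ge0$, both $|\varphi(t)|$ and $|\widehat\varphi(t)|$ are at least $L^{-1}(1+|t|)^{-a}$ for all real $t$. The integer $k$ exceeds $a+(q+1)/2$.
\end{assumption}

Assumption~\ref{as:coprime} is an analogue of the coprimeness condition in multichannel blind deconvolution \citep{xu1995}. \citet{gassiat2022} use a related condition to deconvolve multivariate signals with unknown noise. Assumption~\ref{as:smooth} is standard in deconvolution \citep{fan1991} and is used only for rates.

We begin with identification.

\begin{theorem}[Identification]\label{thm:id}
Let two models satisfy Assumption~\ref{as:reg} and give the same distributions to the observed source and target records. Suppose that either $(i)$ they have the same error law, or $(ii)$ one of them satisfies Assumption~\ref{as:coprime}. Then they have the same target law of $(Y,X,Z,W)$. Their surfaces are equal in case $(i)$ and differ by a constant in case $(ii)$.
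\end{theorem}

Neither error needs to have any moments. The constant in case $(ii)$ only reflects the unspecified location of $\eps$. The next result shows that Assumption~\ref{as:coprime} is generic for every surface and suffices for consistency.

\begin{proposition}\label{prop:generic}
Let Assumption~\ref{as:reg} hold, and let $p$ be the target density of $U$.
\begin{enumerate}
\item[$(i)$] For almost every $\lambda\in\R$, Assumption~\ref{as:coprime} holds when $p$ is replaced by the density proportional to $p(u)\exp\{\lambda xF(u)\}$.
\item[$(ii)$] If Assumption~\ref{as:coprime} holds, $n_*\to\infty$ and $\E\Delta^2\to0$, then $\check F-\check F(0)$ converges uniformly to $F-F(0)$ in probability, whatever the error law.
\end{enumerate}
\end{proposition}

The design of Section~\ref{sec:method} may look special, since each study omits a single covariate. In fact no sparser design works, however many studies are available. Consider $d\ge2$ covariates on $[0,1]^d$ with a density bounded above and below. Let $F$ be $\alpha$-H\"older, with all first partial derivatives positive. Suppose that for each set $O$ in a family $\mathcal O$ of subsets of $\{1,\ldots,d\}$, we know the target law of $Y$ and $(U_j)_{j\in O}$.

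\begin{theorem}[Recording patterns]\label{thm:patterns}
For any known error law, $F$ is identified over this class if and only if $\mathcal O$ contains the full set or two distinct sets of size $d-1$.
\end{theorem}

We now turn to rates of convergence.

\begin{theorem}[Doubly robust upper bound]\label{thm:upper}
Under Assumptions~\ref{as:reg} and \ref{as:smooth}, there are constants $C$ and $h_0>0$ such that, for $h\le h_0$,
\[
\E\|\widehat F-F\|^2\le C\big(h^{2\alpha}+\nu h^{-2a-q-1}\big).
\]
If $\nu=O(1/n_*)$ and $h=n_*^{-1/(2\alpha+2a+q+1)}$, the bound is $O\{n_*^{-2\alpha/(2\alpha+2a+q+1)}\}$.
\end{theorem}

For the lower bound, let $p_\eps$ be the error density and let $D_h^\ell$ be the $\ell$th forward difference with step $h$. We require that, for some integer $\ell\ge1$ and with $0/0=0$,
\begin{equation}\label{eq:diff}
\int\frac{\{D_h^\ell p_\eps(y)\}^2}{\Pr(|\eps-y|\le0.1)}\,dy=O(h^{2a-1})\qquad(h\downarrow0).
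\end{equation}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix an error law that satisfies \eqref{eq:diff} with $a>0$, and let $L$ be sufficiently large. There is $c>0$, depending also on this law, such that for all large $n_*$,
\[
\inf_{\widetilde F}\sup\E\|\widetilde F-F\|^2\ge c\,n_*^{-2\alpha/(2\alpha+2a+q+1)}.
\]
The infimum is over all estimators. The supremum is over models that satisfy Assumption~\ref{as:reg} with this error law and $r\equiv1$.
\end{theorem}

With complete records, the usual denominator in the exponent is $2\alpha+q+2$ \citep{stone1982}. Separating the two covariates adds $2a$ for deconvolution but removes one dimension, because along a level curve only distribution functions must be estimated. For Laplace errors, the net cost equals that of three additional covariates.

Smooth summaries can be estimated much more accurately than the surface.

\begin{theorem}[Root-$n$ estimation]\label{thm:rootn}
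Let Assumptions~\ref{as:reg} and \ref{as:smooth} hold with $\alpha>a+(q+1)/2$. Suppose that $n/(n+N)\to\rho\in(0,1)$ and $\nu=O(1/n)$, and choose $h$ as in Theorem~\ref{thm:upper}. Then
\[
\E|\widehat\theta_\psi-\theta_\psi|=O(n^{-1/2}).
\]
Suppose further that $\widehat\varphi=\varphi$, $\E\Delta^2=o(1/n)$ and $\E\,\E_1\{(\widehat\omega-r)^2+\sup_v(\widehat m-m)^2\}\to0$. Then $\sqrt n(\widehat\theta_\psi-\theta_\psi)$ is asymptotically normal with mean zero and variance
\[
\E_1\{r^2(V)\operatorname{Var}(f^*\mid V)\}+\frac{\rho}{1-\rho}\operatorname{Var}_0\{\E(f^*\mid V)+g^*\},
\]
where
\[
f^*=\operatorname{Re}\iint(f_F^\psi)^\sharp(\tau,v)\,\frac{e^{i\tau^\t V}I(X\ge v)}{\varphi(\tau_1)}\,d\Lambda\,d\tau
\]
and $g^*$ is defined in the same way from $g_F^\psi$ and $Z$. Both are bounded random variables.
\end{theorem}

Suppose that $\E\eps=0$. The target least-squares coefficients of $Y$ on $(1,X,Z,W)$, or on $(1,X,Z,W,XZ)$, are then smooth functions of finitely many $\theta_\psi$. Since $\widehat\theta_\psi$ is linear in $\psi$, the limits in Theorem~\ref{thm:rootn} hold jointly. The plug-in coefficients are therefore $n^{1/2}$-consistent under the first set of conditions and asymptotically normal under the second. Neither working model has to be correct.

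\section{Examples}\label{sec:examples}
\subsection{Error laws}
A gamma law of shape $a>1/2$ satisfies Assumption~\ref{as:smooth} for large $L$, and satisfies \eqref{eq:diff} with any $\ell>a$. Indeed, the region $|y|\le2\ell h$ contributes $O(\int_0^{3\ell h}y^{2a-2}dy)$. On $2\ell h<y\le1$ the difference is $O(h^\ell y^{a-1-\ell})$, and for $y>1$ it is $O\{h^\ell p_\eps(y)\}$. The Laplace law satisfies both conditions with $a=\ell=2$, since its second difference is $O(h)$ for $|y|\le2h$ and $O\{h^2p_\eps(y)\}$ elsewhere. For these laws, Theorems~\ref{thm:upper} and \ref{thm:lower} give the exact minimax rate.

The normal law satisfies \eqref{eq:diff} for every $a$, on taking $\ell\ge a$. With normal errors the surface is thus identified, but no estimator attains a polynomial rate uniformly over the class.

The rate results allow some uncertainty about the error law. For a centred Laplace error with unknown scale in a compact subset of $(0,\infty)$, the excess $Y-L$ given $Y>L$ is exponential with that scale. The mean excess in the target sample, clipped to the range of possible scales, makes the last term of $\nu$ of order $1/N$. Alternatively, suppose that a separate sample of $n$ errors is available. Move its empirical characteristic function to the nearest complex number allowed by Assumption~\ref{as:smooth}. This at most doubles the estimation error, so the last term of $\nu$ is at most $4/n$.

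\subsection{A spurious interaction when the signal has a common factor}
Assumption~\ref{as:coprime} cannot be deleted from Theorem~\ref{thm:id}$(ii)$. Let $q=0$ and $Q(u)=u+\eta\sin(2\pi u)/(2\pi)$, with $\eta>0$ small. In the first model, $X$ and $Z$ are independent and uniform, $F=x+z$, and the error has density $Q'$ on $[0,1]$. Assumption~\ref{as:coprime} fails at $t=2\pi i$.

In the second model, the error is uniform on $[0,1]$ and $\widetilde F(x,z)$ is the solution $s$ of
\[
Q(s-x)+Q(s-z)=Q(s).
\]
The covariates have the symmetric density
\[
Q'(s-x)\,\partial_z\widetilde F=\frac{Q'(s-x)Q'(s-z)}{Q'(s-x)+Q'(s-z)-Q'(s)},\qquad s=\widetilde F(x,z).
\]
We have $\widetilde F(x,0)=x$ and $\widetilde F(x,1)=x+1$. Hence $X$ is uniform, and $\widetilde F(X,Z)-X$ is independent of $X$ with density $Q'$. The same holds for $Z$. The two models therefore give identical laws to $(Y,X)$ and to $(Y,Z)$, and both satisfy Assumption~\ref{as:reg}. Yet $\widetilde F$ agrees with $x+z$ on both axes and not everywhere, so it is not additive.

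\section{Conclusion and discussion}\label{sec:discussion}
A source study need not be complete to be useful. Under an independent error and monotone effects, the shared outcome reveals how two separately measured covariates are associated and how they interact. The resulting criterion has one term for each study, so it can be combined with doubly robust adjustment for population shift.

These conclusions rest on substantive conditions. Independence of the error is stronger than a model for the mean, and the directions of the two effects are taken as known. Eq~\eqref{eq:shift} must hold without conditioning on the exposure that the source lacks. By Theorem~\ref{thm:patterns}, further restrictions on the surface are unavoidable if the source lacks several exposures.

Several questions remain open. When the error law is entirely unknown, we prove identification and consistency but no rate. We do not claim that the smoothness level in Theorem~\ref{thm:rootn} is the lowest possible or that its variance is efficient. Finally, the estimators are defined by optimisation over function classes, and we have not studied their computation or numerical performance.

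\appendix
\section{Technical proofs}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Proposition~\ref{prop:loss}}
Fix $(s,w)$ and suppress it from the notation. With $\xi=\xi_G(z)$, the definitions give
\begin{equation}\label{eq:young}
\psi(x,z)-f_G^\psi(x)-g_G^\psi(z)=\int_\xi^x\big[\psi_x(v,z)-\psi_x\{v,\zeta_G(v)\}\big]\,dv.
\end{equation}
We have $\zeta_G(\xi)=z$ and $\zeta_G'=-\partial_x\bar G/\partial_z\bar G\in[-C,-c]$. Thus $z-\zeta_G(v)$ lies between $c(v-\xi)$ and $C(v-\xi)$. For $|s|\le L$ and $(x,z,w)$ in the cube, all arguments stay in a fixed bounded set, so \eqref{eq:young} is at most $C_\psi(x-\xi)^2$ in absolute value. For $\psi=xz$, the integrand is $z-\zeta_G(v)$, and \eqref{eq:young} lies between $c(x-\xi)^2$ and $C(x-\xi)^2$.

Since $\bar G(\xi,z,w)=s$, the quantity $|x-\xi|$ is comparable to $|G(x,z,w)-s|$. Substitute $s=F(x,z,w)$ and integrate against the density of $U$. \qed

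\subsection{Proof of Theorem~\ref{thm:id}}
Tildes refer to the second model. By \eqref{eq:shift}, the models have the same target laws of $(Y,X,W)$ and $(Y,Z,W)$. For a bounded measurable function $b$ of either $(X,W)$ or $(Z,W)$, let $M_b(t)=\E_0(be^{tT})$. This function is entire, and
\begin{equation}\label{eq:factor}
M_b(it)\varphi(t)=\widetilde M_b(it)\widetilde\varphi(t)\qquad(t\in\R).
\end{equation}
We first show that $M_b=\widetilde M_b$ for all $b$, after a shift in case $(ii)$. In case $(i)$, cancel $\varphi$ near zero and use analytic continuation.

In case $(ii)$, let the first model satisfy Assumption~\ref{as:coprime}, and put $R=\widetilde M_1/M_1$. Near zero, divide \eqref{eq:factor} by its version with $b=1$. Analytic continuation gives $\widetilde M_b=RM_b$ on $\mathbb C$. At a pole of $R$ every $M_b$ would vanish, which the assumption forbids. Hence $R$ is entire. Using a countable dense set of $t$ and continuity, we find that for almost every $(x,w)$,
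\[
\widetilde\E_0(e^{t\widetilde T}\mid x,w)=R(t)\,\E_0(e^{tT}\mid x,w)\quad\text{for all }t.
\]
The same holds given $(z,w)$.

The bounds on the density and on $\partial_zF$ give $\E_0(e^{tT}\mid x,w)\asymp t^{-1}e^{tF(x,1,w)}$ as $t\to+\infty$, and likewise in the second model. So $\widetilde F-F$ equals a constant $c_+$ on the face $z=1$, and $R(t)\asymp e^{c_+t}$ as $t\to+\infty$. Conditioning on $(z,w)$ and letting $t\to-\infty$ shows in the same way that $\widetilde F-F$ equals a constant $c_-$ on the face $x=0$, with $R(t)\asymp e^{c_-t}$. These two faces meet, so $c_+=c_-$. Move this constant from $\widetilde F$ to the error, enlarging $L$ if necessary. Now $R$ is bounded on the real line.

We use Kre\u{\i}n's theorem \citep[Chapter~6]{rosenblum1994}, with the plane rotated by a right angle. It states that if an entire function $R$ is a quotient of bounded analytic functions in each of the half-planes $\operatorname{Re}t>0$ and $\operatorname{Re}t<0$, then $R$ has exponential type equal to $\max_\pm\limsup_{t\to+\infty}t^{-1}\log|R(\pm t)|$. The hypothesis holds because $e^{\mp Lt}M_1(t)$ and $e^{\mp Lt}\widetilde M_1(t)$ are bounded in the respective half-planes. Thus $R$ has type zero. An entire function of exponential type zero that is bounded on a line is constant, by the Phragm\'en--Lindel\"of principle. So $R\equiv R(0)=1$.

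In both cases, the models now share the laws of $(T,X,W)$ and $(T,Z,W)$, and hence the functional $J$. By Proposition~\ref{prop:loss}, each of $F$ and $\widetilde F$ is the unique maximiser of $J$, so they coincide. The relation $X=\xi_F(T,Z,W)$ then determines the law of $U$. Finally, \eqref{eq:factor} gives $\varphi=\widetilde\varphi$ away from the isolated zeros of $M_1(it)$, and so everywhere. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}
$(i)$ The entire function $t\mapsto\int p(x,z,w)e^{tF(x,z,w)}dz$ is positive at zero, so its zero set $\mathcal Z(x,w)$ is countable. If Assumption~\ref{as:coprime} fails at $\lambda$, then some $t$ satisfies $t+\lambda x\in\mathcal Z(x,w)$ for almost every $(x,w)$. It follows that
\begin{equation}\label{eq:zeros}
\lambda(x-x')\in\mathcal Z(x,w)-\mathcal Z(x',w')
\end{equation}
for almost every $(x,w,x',w')$. The set defined by \eqref{eq:zeros} is measurable, since it says that the sum of the moduli of two entire functions has minimum zero on some closed disc of integer radius. For fixed $(x,w,x',w')$ with $x\ne x'$, it contains only countably many $\lambda$. By Fubini's theorem, the values of $\lambda$ at which the assumption fails form a null set.

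$(ii)$ Given the nuisance fits, the bias of $\widehat A_X(\tau,v)$ is
\[
\E_1\big[\{\widehat\omega(V)-r(V)\}e^{i\tau^\t V}\{m(v\mid V)-\widehat m(v\mid V)\}\big],
\]
whose modulus is at most $\Delta$. All summands are bounded. Hence, uniformly in $(\tau,v)$,
\begin{equation}\label{eq:mse}
\E|\widehat A_X-A_X|^2+\E|\widehat A_Z-A_Z|^2\le C(n^{-1}+N^{-1}+\E\Delta^2).
\end{equation}
By the triangle inequality, the selected $(A_X',A_Z')$ converges in probability to $(A_X,A_Z)$ in the norm of \eqref{eq:md}.

Take any deterministic sequence of candidate models with this convergence. Every subsequence has a further subsequence along which the surfaces converge uniformly, the covariate laws converge weakly, and $(A'_X,A'_Z)$ converges almost everywhere. Since $\Lambda$ has an atom at zero, the characteristic functions of $V$ converge almost everywhere to the true one, so the laws of $Y$ are tight. The signals are uniformly bounded, so the error laws are tight too, and we may suppose that they converge.

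The limiting model lies in the search class. Its covariates have a density, so its transforms are the limits of $(A_X',A_Z')$. It therefore has the true laws of $(Y,X,W)$ and $(Y,Z,W)$. By Theorem~\ref{thm:id}, its surface is $F$ plus a constant. This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:patterns}}
Two distinct sets of size $d-1$ give the design of Section~\ref{sec:method}, with $W$ indexed by their intersection. The full set contains two such sets. Sufficiency thus follows from Theorem~\ref{thm:id}$(i)$.

Otherwise, we may label the covariates so that each $O\in\mathcal O$ either omits index $1$ or omits two indices $i,j\ge2$. Let $B\not\equiv0$ be smooth, compactly supported in the open cube, and antisymmetric in $(u_2,\ldots,u_d)$. Let $U$ be uniform and $T=\sum_jU_j$. For small $\eta>0$, the maps
\[
\Psi_\pm(u)=(u_1\pm\eta B(u),u_2,\ldots,u_d)
\]
are diffeomorphisms of the cube close to the identity. Take $\Psi_\pm(U)$ as covariates, and let $F_\pm$ be the sum of the coordinates of $\Psi_\pm^{-1}$. Both models belong to the class, both have signal $T$, and $F_+\ne F_-$.

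If $O$ omits index $1$, the recorded variables are identical in the two models. If $O$ omits $i,j\ge2$, exchange $U_i$ and $U_j$. This preserves the law of $U$, leaves $T$ and the other coordinates unchanged, and reverses the sign of $B(U)$. It maps the recorded variables of one model to those of the other. All the observed laws therefore agree. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Define
\[
\|u\|_h^2=\iint(1+h|\tau|)^{2k}|u^\sharp|^2\,d\Lambda\,d\tau,\qquad \|u\|_*=\iint(1+|\tau|)^a|u^\sharp|\,d\Lambda\,d\tau.
\]
Since $2k>2a+q+1$ and $h\le1$,
\begin{equation}\label{eq:weights}
\int(1+|\tau|)^{2a}(1+h|\tau|)^{-2k}d\tau\le Ch^{-2a-q-1},\qquad \|u\|_*\le Ch^{-a-(q+1)/2}\|u\|_h.
\end{equation}
The second inequality follows from the first by Cauchy--Schwarz.

\begin{lemma}\label{lem:sieve}
There is $h_0>0$ such that the following hold for $h\le h_0$.
\begin{enumerate}
\item[$(i)$] Some $F_h\in\Sv_h$ satisfies $\|F_h-F\|_\infty\le Ch^\alpha$.
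\item[$(ii)$] For $G,H\in\Sv_h$, we have $\|f_G^\psi\|_h+\|g_G^\psi\|_h\le C$ and
\[
\|f_G^\psi-f_H^\psi\|_h+\|g_G^\psi-g_H^\psi\|_h\le C(\|G-H\|+h^\alpha).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Convolve $\mathcal EF$ at scale $h$ with a smooth compactly supported kernel whose integral is one and whose moments of orders $1,\ldots,k$ vanish. Taylor's formula gives the approximation error and the bounds $Ch^{-(j-\alpha)_+}$ on the derivatives. The H\"older norm remains bounded. Because $\alpha>1$, the gradient converges uniformly over $\F(L)$, so the monotonicity constraints hold for small $h$. We take $L'$ larger than $2L$ and these constants.

$(ii)$ Call a function \emph{tame} if, on each fixed bounded set, its derivatives of order $j\le k$ are $O\{h^{-(j-\alpha)_+}\}$, uniformly over $h$ and $G\in\Sv_h$. The function $\bar G$ is tame. A derivative of order $j\ge1$ of a composition is a sum of products of derivatives of orders $j_i\ge1$ with $\sum(j_i-1)=j-1$. The same is true of $\xi_G$ and $\zeta_G$, up to division by powers of $\partial_x\bar G$ or $\partial_z\bar G$. Since $\alpha>1$, we have $\sum(j_i-\alpha)_+\le(j-\alpha)_+$. Thus $\xi_G$ and $\zeta_G$ are tame, and composition preserves tameness. So do integration over a bounded interval and multiplication by $\kappa$. Differentiating the definitions gives
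\[
\partial_xf_G^\psi=\psi_x(s,x,\zeta_G,w),\qquad \partial_zg_G^\psi=\psi_z(s,\xi_G,z,w).
\]
These two functions are tame, as are $f_G^\psi$ and $g_G^\psi$.

Let $u$ be $f_G^\psi$, $g_G^\psi$, or either difference in the lemma. Its derivatives of order $k$, and those of $\partial_vu$, are $O(h^{\alpha-k})$. Plancherel's identity gives
\begin{equation}\label{eq:planch}
\|u\|_h^2\le C\int\kappa^2\Big\{u(s,0,w)^2+\int_0^1(\partial_vu)^2dv\Big\}ds\,dw+Ch^{2\alpha}.
\end{equation}
This proves the first bound. For the second, note that $u(s,0,w)^2\le2\int_0^1\{u^2+(\partial_vu)^2\}dv$. For either difference, the Lipschitz property of $\psi$ and its derivatives on bounded sets gives
\[
|u|+|\partial_vu|\le C\Big\{|\zeta_G-\zeta_H|(s,v,w)+|\xi_G-\xi_H|(s,v,w)+\int_{-C}^C|\zeta_G-\zeta_H|(s,v',w)\,dv'\Big\}.
\]
The lower bound on $\partial_z\bar H$ implies
\[
|\zeta_G-\zeta_H|(s,x,w)\le C|\bar G-\bar H|\{x,\zeta_G(s,x,w),w\}.
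\]
Change variables from $s$ to $z=\zeta_G(s,x,w)$. On a bounded set, the $L^2$ norm of $\zeta_G-\zeta_H$ is then at most a constant times that of $\bar G-\bar H$ on another bounded set. The latter is at most $C\|G-H\|$, because $\mathcal E$ is bounded in $L^2$ and $\Pi'$ is bounded below on bounded sets. The same argument applies to $\xi_G-\xi_H$. Substitution in \eqref{eq:planch} finishes the proof.
\end{proof}

By Lemma~\ref{lem:sieve} and \eqref{eq:weights}, $\widehat J^\psi$ is well defined and bounded on $\Sv_h$, and \eqref{eq:inversion} applies there. Put $e_X=\widehat A_X/\widehat\varphi-A_X/\varphi$, and define $e_Z$ likewise. Then
\[
e_X=\frac{\widehat A_X-A_X}{\widehat\varphi}+\frac{A_X}{\varphi}\cdot\frac{\varphi-\widehat\varphi}{\widehat\varphi},\qquad |A_X/\varphi|\le1.
\]
Eq~\eqref{eq:mse} and Assumption~\ref{as:smooth} give
\begin{equation}\label{eq:e}
\E(|e_X|^2+|e_Z|^2)\le C\nu(1+|\tau|)^{2a}.
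\end{equation}
Let $\Xi^2=\iint(1+h|\tau|)^{-2k}(|e_X|^2+|e_Z|^2)\,d\Lambda\,d\tau$. By \eqref{eq:weights}, $\E\Xi^2\le C\nu h^{-2a-q-1}$. Cauchy--Schwarz and Lemma~\ref{lem:sieve} show that, simultaneously for all $G\in\Sv_h$,
\begin{equation}\label{eq:process}
\big|(\widehat J^\psi-J^\psi)(G)-(\widehat J^\psi-J^\psi)(F_h)\big|\le C\,\Xi\,(\|G-F\|+h^\alpha).
\end{equation}
Combining this with Proposition~\ref{prop:loss} and $\widehat J(\widehat F)\ge\widehat J(F_h)-h^{2\alpha}$, we obtain
\begin{align*}
c\|\widehat F-F\|^2&\le\{\E_0(XZ)-J(F_h)\}+\{J(F_h)-J(\widehat F)\}\\
&\le Ch^{2\alpha}+C\,\Xi\,(\|\widehat F-F\|+h^\alpha).
\end{align*}
Hence $\|\widehat F-F\|^2\le C(h^{2\alpha}+\Xi^2)$. Taking expectations proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
When $r\equiv1$, the two samples play symmetric roles, so suppose that $n_*=n$. Put $h=n^{-1/(2\alpha+2a+q+1)}$.

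\emph{Construction.} Let $K$ be a smooth probability density supported in $(0,1)$, and let $B(s,w)=D_1^\ell K(s)\prod_{l=1}^qK(w_l)$. Choose $M\asymp h^{-q-1}$ points $(s_j,w_j)$ such that the cells $(s_j-\ell h,s_j+h)\times\{w_j+(0,h)^q\}$ are disjoint subsets of $[0.9,1.1]\times[0,1]^q$. For $\sigma\in\{-1,1\}^M$ and a small constant $\eta>0$, define
\[
b_j(s,w)=\eta h^\alpha B\{(s-s_j)/h,(w-w_j)/h\},\qquad b_\sigma=\sum_j\sigma_jb_j.
\]
The H\"older norm of $b_\sigma$ is $O(\eta)$. Let $\chi\not\equiv0$ be smooth and supported in $[1/4,3/4]$. Draw $(X^\circ,Z,W)$ uniformly from the cube, put $T=X^\circ+Z$, and define $X$ by
\[
X+b_\sigma(T,W)\chi(X)=X^\circ.
\]
The law of the target records does not depend on $\sigma$. The density of $(T,X,W)$ is
\begin{equation}\label{eq:table}
I(0\le s-x\le1)+b_\sigma(s,w)\chi'(x).
\end{equation}
Moreover, $T=F_\sigma(X,Z,W)$, where $F_\sigma$ is the solution $s$ of $s-b_\sigma(s,w)\chi(x)=x+z$. By the implicit function theorem, $F_\sigma$ has bounded H\"older norm and its derivatives in $x$ and $z$ are $1+O(\eta)$. The covariate density is $(1+b_\sigma\chi')\partial_zF_\sigma=1+O(\eta)$. Thus Assumption~\ref{as:reg} holds.

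\emph{Separation.} The map $s\mapsto s-b_\sigma(s,w)\chi(x)$ is increasing and fixes the endpoints of the cells. On the set where $(x+z,w)$ lies in cell $j$, the value of $F_\sigma$ therefore depends only on $\sigma_j$. On this set $F_\sigma-x-z=\sigma_j\chi(x)b_j(F_\sigma,w)$. Since $b_j$ has Lipschitz constant $O(\eta)$,
\[
F_\sigma-x-z=\sigma_j\chi(x)b_j(x+z,w)\{1+O(\eta)\}.
\]
Reversing $\sigma_j$ thus changes the surface on this set by a squared $L^2$ distance of at least $c\eta^2h^{2\alpha+q+1}$.

\emph{Closeness.} By \eqref{eq:table}, reversing $\sigma_j$ changes the density of $(Y,X,W)$ by
\[
\pm2\eta h^{\alpha+1}\chi'(x)\prod_lK\{(w_l-w_{jl})/h\}\int K(u)\,D_h^\ell p_\eps(y-s_j-hu)\,du.
\]
For $x\in[1/4,3/4]$ and every $u\in(0,1)$, the density itself is at least
\[
\tfrac12\Pr(3/4\le y-\eps\le5/4)\ge\tfrac12\Pr\{|\eps-(y-s_j-hu)|\le0.1\}.
\]
By Jensen's inequality and \eqref{eq:diff}, the $\chi^2$ divergence for one source record is at most
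\[
C\eta^2h^{2\alpha+2}h^qh^{2a-1}=C\eta^2/n.
\]
For small $\eta$, neighbouring hypotheses thus give the full data laws within total variation distance $1/2$. Assouad's lemma \citep[Theorem~2.12]{tsybakov2009} bounds the minimax risk below by $cM\eta^2h^{2\alpha+q+1}\asymp h^{2\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:rootn}}
Let $\gamma=\alpha-a-(q+1)/2>0$. Both $F_h$ and $F_{h/2}$ belong to $\Sv_{h/2}$, so Lemma~\ref{lem:sieve} and \eqref{eq:weights} give $\|f^\psi_{F_h}-f^\psi_{F_{h/2}}\|_*\le Ch^\gamma$. As $h\to0$, the transforms $(f^\psi_{F_h})^\sharp$ converge pointwise to $(f_F^\psi)^\sharp$, because $F_h\to F$ uniformly. The same statements hold for $g$. Summing over dyadic scales and applying Fatou's lemma, we get
\begin{equation}\label{eq:limit}
\|f^\psi_{F_h}-f_F^\psi\|_*+\|g^\psi_{F_h}-g_F^\psi\|_*\le Ch^\gamma,\qquad \|f_F^\psi\|_*+\|g_F^\psi\|_*\le C.
\end{equation}
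In particular, $f^*$ and $g^*$ are bounded, and \eqref{eq:inversion} applies at $F$.

Write $\mathcal R=\widehat J^\psi-J^\psi$. Then
\[
\widehat\theta_\psi-\theta_\psi=\{J^\psi(\widehat F)-\theta_\psi\}+\{\mathcal R(\widehat F)-\mathcal R(F_h)\}+\{\mathcal R(F_h)-\mathcal R(F)\}+\mathcal R(F).
\]
By Proposition~\ref{prop:loss}, \eqref{eq:process} and Theorem~\ref{thm:upper}, the first two terms have expected absolute value $O(h^{2\alpha})$. This is $o(n^{-1/2})$ because $\gamma>0$. By \eqref{eq:e} and \eqref{eq:limit}, the third term has expected absolute value $O(n^{-1/2}h^\gamma)$ and the fourth $O(n^{-1/2})$. This proves the first claim.

For the second, let $A_X^\circ$ be $\widehat A_X$ computed with the true $r$ and $m$. Given the fits, $\widehat A_X-A_X^\circ$ has mean at most $\Delta$ in modulus. Since $r\le L$, its variance is at most $Cn^{-1}\E_1\{(\widehat\omega-r)^2+\sup_v(\widehat m-m)^2\}$. Hence $\E|\widehat A_X-A_X^\circ|^2=o(1/n)$ uniformly in $(\tau,v)$. By \eqref{eq:limit}, replacing $\widehat A_X$ by $A_X^\circ$ changes $\mathcal R(F)$ by $o_p(n^{-1/2})$. Since $J^\psi(F)=\theta_\psi$, Fubini's theorem now gives
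\[
\widehat\theta_\psi-\theta_\psi=\frac1n\sum_{\rm source}r(V_j)\{f_j^*-\E(f^*\mid V_j)\}+\frac1N\sum_{\rm target}\{\E(f^*\mid V_j)+g_j^*-\theta_\psi\}+o_p(n^{-1/2}).
\]
The two sums are independent, and their terms are bounded with mean zero. The central limit theorem completes the proof. \qed

\end{document}
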